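\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\title{Sharp Sampling Thresholds for the Roughness and Scale of Gaussian Random Fields under Arbitrary Site Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

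\begin{document}
\maketitle

\begin{abstract}
A Gaussian random field is given on a grid of $N$ sites in $[0,1]^d$, and someone who has seen all $N$ values decides which to report. The reported values are exact, but nothing is known about how they were chosen. We determine how many are needed to estimate the roughness $\phi_2$ and the scale $\phi_1$, for $\phi_2$ in a known compact range. For a class of fields defined by two-sided spectral bounds, which includes the power-law and Mat\'ern models, the critical number of sites for the roughness is $N^{\gamma_c}$, where
\[
\gamma_c=1-\frac{\phi_2}{d}\quad(\phi_2\le1),\qquad
\gamma_c=\frac{d-1}{d-1+\phi_2}\quad(\phi_2\ge1).
\]
For each fixed $\gamma>\gamma_c$, a two-scale estimator computable in polynomial time has error $O(\log\log N/\log N)$, with high probability, simultaneously over all sets of at least $N^\gamma$ sites. If $\gamma$ is below the critical exponents of two fields, no test distinguishes them consistently. For the power-law model, the rate above is optimal up to the factor $\log\log N$ when $\gamma<1$, and the scale is consistently estimable from $k_N$ selected sites if and only if $k_N=N^{1-o(1)}$.
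\end{abstract}

\section{Introduction}\label{sec:intro}

The small-scale behavior of a Gaussian random field $X$ on $\R^d$ is commonly summarized by a scale $\phi_1>0$ and a roughness exponent $\phi_2>0$. The basic model with these two parameters is the power-law intrinsic random function \citep{Matheron,Stein}. For noninteger $\phi_2$ its generalized covariance is $\phi_1\Gamma(-\phi_2)\|h\|^{2\phi_2}$, and for every $\phi_2$ its spectral density is
\begin{equation}\label{eq:pl}
f(\omega)=\phi_1\,\frac{4^{\phi_2}\Gamma(\phi_2+d/2)}{\pi^{d/2}}\,\|\omega\|^{-d-2\phi_2}.
\end{equation}
A Mat\'ern field of smoothness $\phi_2$ has a spectral tail of the same form.

Let $\Lambda_n=\{0,\dots,n-1\}^d$ and $N=n^d$, and consider the values $X(t/n)$, $t\in\Lambda_n$. This is the fixed-domain (FD) setting. For $d=2$, \citet{KS} estimate both parameters from quadratic variations at two lags. They obtain FD limit laws from increasing-domain (ID) ones by self-similarity, and they allow $o(\sqrt N)$ sites to be missing, provided the gaps are unrelated to the field. We ask how far this robustness can be pushed, in both the number of missing sites and the reason they are missing.

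\paragraph{Selected observations.}
Monitors are placed where concentrations are high, and satellite retrievals fail under conditions related to the quantity being measured. To cover all such mechanisms, call a \emph{selection rule of size $k$} any joint law of $X$ and a set $S\subset\Lambda_n$ with $|S|\ge k$. The statistician sees $S$ and the values $X(t/n)$, $t\in S$, and does not know the rule.

For independent data, selection of this kind destroys consistency as soon as a fixed fraction may be withheld. For a random field the most obvious danger is a level set, on which a rough surface looks constant. The level sets here have dimension $\beta(\phi_2)$, where we define
\begin{equation}\label{eq:gc}
\beta(\phi)=d-\min(\phi,1),\qquad \gamma_c(\phi)=\frac{\beta(\phi)}{\beta(\phi)+\phi}.
\end{equation}

\paragraph{Our contribution.}
Throughout, $\phi_2$ lies in a known compact interval and there is no measurement error. The first two results hold under the spectral bounds of Assumption~\ref{ass:A}, which cover the power-law and Mat\'ern models in every dimension.
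\begin{enumerate}
\item \textbf{Roughness above the threshold.}
Fix $\gamma>\gamma_c(\phi_2)$. With probability tending to one, a single explicit estimator has error $O(\log\log N/\log N)$ for \emph{every} set of at least $N^\gamma$ sites (Theorem~\ref{thm:upper}). It is a two-scale ratio whose two scales are chosen from the geometry of $S$.
\item \textbf{Sharpness.}
If $\gamma$ is below the critical exponents of two fields, there are selection rules of size $N^\gamma$ under which no test separates them consistently (Theorem~\ref{thm:threshold}). In the plane the critical number of sites is $N^{1-\phi_2/2}$ for fractal surfaces and $N^{1/(1+\phi_2)}$ for differentiable ones.
\item \textbf{A different threshold for the scale.}
In the power-law model, $\phi_1$ is consistently estimable under all rules of size $k_N$ if and only if $\log k_N/\log N\to1$. With $k_N=N^\gamma$ and $\gamma<1$, the roughness cannot be estimated uniformly at a rate faster than $1/\log N$ (Theorem~\ref{thm:scale}).
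\end{enumerate}
On a complete grid the FD rates for the two parameters differ only by a logarithm. Under selection there is a whole range of exponents in which one is estimable and the other is not.

\section{Related Work}\label{sec:related}

\paragraph{Sites independent of the field.}
Increment-based estimators on grids are studied by \citet{CW}, \citet{ZS} and \citet{KS}. \citet{LSW} treat several irregular designs, and \citet{KKM} prove consistency of maximum likelihood for quasi-uniform sites. Recent efficiency results include \citet{SW} and \citet{Castruccio}. In these papers the sites are deterministic or independent of the field. A guarantee for each fixed design does not cover a design chosen after the field has been seen.

\paragraph{Preferential sampling.}
\citet{DMS} and \citet{PRD} model the sites and the field jointly. The preprint \citet{Ignor} obtains consistent covariance estimates, within its own sampling framework, without a parametric form for the mechanism. We assume only a lower bound on the number of sites, in the spirit of the worst-case analysis of \citet{Manski}.

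\paragraph{Restrictions of random functions.}
The closest mathematical predecessor is \citet{ABMP}, which extends \citet{BP}. They show that fractional Brownian motion of index $H$ on $[0,1]$ is almost surely not H\"older of any order above $H$ on any set of upper Minkowski dimension greater than $1-H$. This is the exponent \eqref{eq:gc} for $d=1$ and $\phi_2<1$. Their idea of counting visits to a level, uniformly over locations and scales, underlies Step~1 of Proposition~\ref{prop:smooth}. Estimation requires more, because the scale is unknown and a selected field can look too rough as well as too smooth. Moreover, for differentiable fields in $d\ge2$ the dimension of the level sets is not the threshold.

\paragraph{Points on smooth surfaces.}
The second branch of \eqref{eq:gc} is familiar from counting problems. \citet{ADHT} show that a curve of bounded H\"older-$\alpha$ norm can pass through about $N^{1/(1+\alpha)}$ of $N$ random points in the square. At $\phi_2=2$, \eqref{eq:gc} is the exponent of \citet{Jarnik} and \citet{Andrews} for lattice points on strictly convex surfaces. Our lower bound uses the same device of one point per thin cell. To our knowledge, the role of this exponent in estimation, and the hull argument that attains it, are new.

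\paragraph{Multiscale tools.}
Section~\ref{sec:scale} borrows three standard ideas: averaging entropy over scales \citep{HS}, writing a power law as an integral of finite-range kernels \citep{HSe}, and the second moment method for percolation on trees \citep{Lyons}.

\section{Methodology: Polynomial Hulls and a Two-Scale Estimator}\label{sec:method}

\paragraph{Contrasts and spectral densities.}
Let $\cP_m$ be the polynomials of total degree less than $m$, with $\cP_0=\{0\}$. A \emph{contrast of order $m$} is a finitely supported signed measure $a$ that annihilates $\cP_m$. Write $a(g)=\sum_ta_tg(t)$ and $\hat a(\omega)=\sum_ta_te^{i\omega\cdot t}$. The field $X$ has order $m_0$ and spectral density $f$ if $\int\min(1,\|\omega\|)^{2m_0}f<\infty$ and, for every contrast of order $m_0$, $a(X)$ is centered Gaussian with variance $\int|\hat a|^2f$.

A stationary mean-zero field has $m_0=0$. The power-law field has $m_0=\lfloor\phi_2\rfloor+1$ and is, as usual, defined only modulo $\cP_{m_0}$. A \emph{coupling} of two fields is a joint law of their grid values under which each has its prescribed law of contrasts.

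Fix $0<\phi_-<\phi_+$ and an integer $m>\phi_+$.

\begin{assumption}\label{ass:A}
$X$ has order $m_0\le m$, and for some $\phi_2\in[\phi_-,\phi_+]$, $\sigma>0$ and $\kappa\ge1$,
\[
\kappa^{-1}\sigma^2(1+\|\omega\|)^{-d-2\phi_2}\le f(\omega)\le\kappa\sigma^2\|\omega\|^{-d-2\phi_2}\qquad\text{for all }\omega\ne0.
\]
\end{assumption}

\paragraph{Notation.}
We write $\phi=\phi_2$, $\cP=\cP_m$ and $D=\dim\cP$. Unless stated otherwise, the constants $c,C>0$ and the meaning of ``large $n$'' depend only on $d,m,\kappa,\phi_\pm$. The analysis uses lattice units,
\begin{equation}\label{eq:norm}
x(t)=n^{\phi}\sigma^{-1}X(t/n),\qquad \cV(a)=\Var a(x).
\end{equation}
The spectral density of $x$ lies between $\kappa^{-1}(n^{-1}+\|\omega\|)^{-d-2\phi}$ and $\kappa\|\omega\|^{-d-2\phi}$.

A \emph{cube of side $\ell$} is a set $Q=z+\{0,\dots,\ell-1\}^d$ with $z\in\Z^d$, and $\bar Q=z+[0,\ell]^d$. It is \emph{occupied} if it meets $S$. Fix $D$ nodes in $[0,1]^d$ that are unisolvent for $\cP$. Let $p_Q\in\cP$ interpolate $x$ at the corresponding nodes of $\bar Q$, and put $\rho(Q)=\max_Q|x-p_Q|$.

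The upper spectral bound gives smoothness, and the lower bound gives independent local randomness.

\begin{lemma}[Local approximation]\label{lem:approx}
For every cube $Q$ of side $\ell$ and every $s>0$,
\[
\E\rho(Q)\le C\ell^\phi,\qquad \Pr\{\rho(Q)>(C+s)\ell^\phi\}\le e^{-cs^2}.
\]
\end{lemma}

\begin{lemma}[Independent local summands]\label{lem:bump}
Let $P=2d+m+1$, and let $\psi$ be smooth with support in $(-3,3)^d$. Let $\mathcal L\subset[1,4\sqrt d\,n]$ be a set of lengths whose successive ratios are at least $2$. The lower spectral bound alone implies that, for all contrasts of order $m_0$,
\[
\sum_{\ell\in\mathcal L}\sum_{z\in\Z^d}\ell^{2\phi}\,a\bigl(\psi(\cdot/\ell-z)\bigr)^2\le C\|\psi\|_{C^P}^2\,\cV(a).
\]
Further, let $g_1,g_2,\dots$ be pointwise square summable functions with $\sum_ka(g_k)^2\le\cV(a)$ for all such contrasts. Then on any finite set $x$ has the law of $U+\sum_k\xi_kg_k$ modulo $\cP_{m_0}$. Here $U$ is centered Gaussian, and the $\xi_k$ are independent standard normals, independent of $U$.
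\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. From now on $\psi$ is a fixed smooth function that equals $1$ on $[0,1]^d$ and has support in $(-1,2)^d$.

\paragraph{Nested cubes and hulls.}
The estimator has one tuning constant $\eta\in[(\log N)^{-1/4},1]$. Set
\begin{equation}\label{eq:tuning}
r=\lceil(\log n)^{D+2}\rceil,\quad b=\lceil(2r)^{2/\eta}\rceil,\quad
L=\Bigl\lceil\frac{4d+4m+8}{\eta}\Bigr\rceil,\quad I=\lceil\log_bn\rceil,\quad \ell_i=b^i.
\end{equation}
Then $2r\le b^{\eta/2}$, and $b\le n$ for large $n$. For $0\le i\le I$, partition $\{0,\dots,b^I-1\}^d\supset\Lambda_n$ into cubes of side $\ell_i$, called cubes of \emph{level} $i$. A cube of level $i\ge1$ has $b^d$ \emph{children} of level $i-1$.

For a nonempty finite $T\subset\Z^d$ and $\lambda\ge1$, define the \emph{hull}
\[
H_\lambda(T)=\bigl\{t\in\Z^d:\ |p(t)|\le\lambda\max_T|p|\ \text{ for all }p\in\cP\bigr\}.
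\]
It consists of the sites to which polynomial extrapolation from $T$ is stable. For an occupied cube of level $i$, put
\[
H(Q)=Q\cap H_{\lambda_i}(S\cap Q),\qquad V(Q)=|H(Q)|,\qquad\lambda_i=1+i/I\le2.
\]
Thus $V(Q)$ is small when $S\cap Q$ lies very near an algebraic hypersurface.

Hulls can be replaced by members of a small deterministic family. For $Q$ of level $i$, let $\cA(Q)$ consist of $Q$ and all sets $Q\cap H_{\lambda_i}(T_0)$ with $T_0\subset Q$ and $1\le|T_0|\le(5I)^D$. Then
\begin{equation}\label{eq:family}
\log|\cA(Q)|\le C(\log n)^{D+1}.
\end{equation}

\begin{lemma}[Approximation of hulls]\label{lem:hull}
For every $S$ and every occupied cube $Q$ of level $i\ge1$, there is $A\in\cA(Q)$ such that $H(Q')\subset A\subset H(Q)$ for all occupied $Q'\subset Q$ of lower level. In particular, $V(Q')\le V(Q)$.
\end{lemma}

\begin{proof}
Let $T=S\cap Q$. The map $p\mapsto\max_T|p|$ is a norm on $\cP$ modulo its kernel. Its unit sphere has a $1/(2I)$-net of at most $(5I)^D$ elements. For each element choose a site of $T$ where its modulus is $1$, and let $T_0$ be the set of these sites. Then $\max_{T_0}|p|\ge(1-\frac1{2I})\max_T|p|$ for all $p\in\cP$. Since $\lambda_i(1-\frac1{2I})\ge\lambda_{i-1}$,
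\[
H_{\lambda_{i-1}}(T)\subset H_{\lambda_i}(T_0)\subset H_{\lambda_i}(T).
\]
Hulls increase with $T$ and with $\lambda$, so $A=Q\cap H_{\lambda_i}(T_0)$ works.
\end{proof}

\paragraph{The estimator.}
Put $\gamma_S=\log|S|/\log N-\eta$. With maxima taken over occupied cubes, define
\[
\Psi_i=\max_{\operatorname{level}(Q)\le i}\frac{|S\cap Q|}{V(Q)^{\gamma_S}},
\qquad
O_i=\max_{\operatorname{level}(Q)=i}\ \min_{p\in\cP}\ \max_{t\in S\cap Q}|x(t)-p(t)|.
\]
The numbers $\Psi_i$ depend on $S$ only. Let
\[
\cJ=\{i:\ L\le i\le I,\ \Psi_i>2r\,\Psi_{i-1}\},\qquad i_-=\min\cJ,\qquad i_+=\max\cJ,
\]
and define
\begin{equation}\label{eq:est}
\widehat\phi_2(S)=\frac{\log(O_{i_+}/O_{i_-})}{\log(\ell_{i_+}/\ell_{i_-})},
\end{equation}
with value $0$ if this is undefined. The factor in \eqref{eq:norm} cancels, so the estimator can be computed from the raw data knowing only $m$ and $\eta$. Each hull membership and each polynomial fit is a linear program in at most $D+1$ variables. The total cost is therefore polynomial in $N$.

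\section{Consistency for the roughness above the threshold}\label{sec:upper}

By Lemma~\ref{lem:approx}, $O_i$ cannot greatly exceed $\ell_i^\phi$. Selection can make it much smaller. We show that this cannot happen at a level in $\cJ$.

\subsection{A uniform anti-concentration bound}

\begin{lemma}\label{lem:event}
For large $n$ there is an event $\Omega_n$ of probability at least $1-1/n$ on which the following hold.
\begin{enumerate}
\item[(a)] $\rho(Q)\le\ell_i^\phi\log n$ for every cube $Q$ of every level $i$.
\item[(b)] For every cube $Q$ of level $i\ge1$, every $A\in\cA(Q)$, every $p\in\cP$ and every $\varepsilon\ge1$, all but at most $r$ children $Q'$ of $Q$ satisfy
\begin{equation}\label{eq:anti}
\bigl|\{t\in A\cap Q':|x(t)-p(t)|\le\varepsilon\}\bigr|\le b^{d+2}\,\varepsilon\,\ell_{i-1}^{-\phi}\,|A\cap Q'|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $n^C$ cubes, so (a) follows from Lemma~\ref{lem:approx}.

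For (b), fix $Q$, write $\ell=\ell_{i-1}<n$, and split the children into $2^d$ classes by the parities of their indices. It suffices to show, for one class, that the probability that some $(A,p,\varepsilon)$ has more than $r/2^d$ violations of \eqref{eq:anti} is smaller than any power of $1/n$. We may assume $\varepsilon\le\ell^\phi$, since otherwise \eqref{eq:anti} is trivial.

The event is unchanged when an element of $\cP$ is added to $x$. Apply Lemma~\ref{lem:bump} to the translates of $\psi(\cdot/\ell)$ belonging to the class. We may then take
\[
x=U+h\xi_{Q'}\quad\text{on each child $Q'$ in the class},\qquad h=c\,\ell^\phi\le\ell^\phi .
\]
Condition on $U$. Outside an event of negligible probability, all $|\xi_{Q'}|\le\log n$.

Given $p$, let $y_t=\lfloor U(t)-p(t)\rfloor$ if this has modulus at most $n^{m+1}$, and $y_t=\infty$ otherwise. The vector $y=(y_t)_{t\in Q}$ is determined by the position of $p$ relative to $M\le n^C$ affine hyperplanes in $\cP$. Such hyperplanes produce at most $(2M+1)^D$ sign patterns, so $y$ takes at most $n^C$ values. With $e=\lceil\varepsilon\rceil\le2\varepsilon$, a violation of \eqref{eq:anti} implies
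\begin{equation}\label{eq:viol}
\bigl|\{t\in A\cap Q':|y_t+h\xi_{Q'}|\le2e\}\bigr|>\tfrac12b^{d+2}e\,\ell^{-\phi}|A\cap Q'|.
\end{equation}
For fixed $(A,y,e)$, the left side has conditional mean at most $(2e/h)|A\cap Q'|$. By Markov's inequality, \eqref{eq:viol} has conditional probability at most $Cb^{-d-2}\le b^{-d-1}$. These events are conditionally independent across the at most $b^d$ children in the class. The probability that more than $r/2^d$ of them occur is therefore at most $b^{-r/2^d}$. By \eqref{eq:family} there are at most $\exp\{C(\log n)^{D+1}\}$ triples $(A,y,e)$. Since $r\ge(\log n)^{D+2}$, a union bound finishes the proof.
\end{proof}

The event $\Omega_n$ does not involve $S$, and the rest of this section is deterministic. We call the children that violate \eqref{eq:anti} \emph{exceptional}.

\subsection{Levels at which the data look too smooth}

\begin{lemma}\label{lem:poly}
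Let $q\in\cP$ be nonzero and let $Q$ have level at least $1$. At most $Cb^{d-1}$ children of $Q$ meet the set $E=\{t\in\bar Q:|q(t)|\le b^{-m}\sup_{\bar Q}|q|\}$.
\end{lemma}

\begin{proof}
Rescale so that $\bar Q=[0,1]^d$ and $\sup_{\bar Q}|q|=1$. By Theorem~\ref{thm:BG}, $E$ has volume at most $C/b$, so it contains at most $Cb^{d-1}$ of the closed children. Any other closed child meeting $E$ meets the zero set of the nonzero polynomial $q^2-b^{-2m}$. By Theorem~\ref{thm:W} there are at most $Cb^{d-1}$ of those.
\end{proof}

\begin{proposition}\label{prop:smooth}
Let $n$ be large, and suppose that $\Omega_n$ holds and $\gamma_S\ge\gamma_c(\phi)+\eta$. If $L\le i\le I$ and $O_i\le\ell_{i-L}^\phi$, then $\Psi_i\le(r+1)\Psi_{i-1}$.
\end{proposition}

\begin{proof}
Write $\beta=\beta(\phi)$, $\gamma=\gamma_S\in(0,1)$ and $c_1=2d+2m+4$. Note that $\beta\ge\max(d-\phi,d-1)\ge0$. Fix an occupied cube $Q$ of level $i$. Choose $p\in\cP$ such that $Z=x-p$ satisfies $|Z|\le\ell_{i-L}^\phi$ on $S\cap Q$.

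\emph{Step 1: few descendants are occupied.}
For $0\le j<L$, call a cube $R\subset Q$ of level $i-j$ \emph{flat} if $\sup_{\bar R}|p_R-p|\le b^{m+1}\ell_{i-j}^\phi$. Let $F_j$ be the number of flat cubes of that level. By Lemma~\ref{lem:event}(a), every site of a flat cube has $|Z|\le\varepsilon:=2b^{m+1}\ell_{i-j}^\phi$.

Apply Lemma~\ref{lem:event}(b), with $A$ the whole cube, first to $Q$, then to its exceptional children, and so on for $j$ generations. This gives
\[
\bigl|\{t\in Q:|Z(t)|\le\varepsilon\}\bigr|\le\sum_{s=0}^{j-1}r^s\,b^{d+2}\varepsilon\,\ell_{i-s-1}^{-\phi}\,\ell_{i-s}^d+r^j\ell_{i-j}^d .
\]
Dividing by $\ell_{i-j}^d$ and using $\phi<m$,
\begin{equation}\label{eq:flat}
F_j\le2b^{d+2m+3}\sum_{s<j}r^sb^{(j-s)(d-\phi)}+r^j\le b^{d+2m+4}(rb^\beta)^j .
\end{equation}
If $R$ is not flat, every site of $S\cap R$ satisfies
\[
|p_R-p|\le(1+\log n)\ell_{i-j}^\phi\le b^{-m}\sup_{\bar R}|p_R-p|.
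\]
By Lemma~\ref{lem:poly}, $R$ then has at most $Cb^{d-1}\le rb^\beta$ occupied children. Let $M_j$ count the occupied cubes of level $i-j$ in $Q$. We have $M_0=1$ and $M_{j+1}\le rb^\beta M_j+b^dF_j$. Together with \eqref{eq:flat}, this yields
\begin{equation}\label{eq:count}
M_L\le(L+1)\,b^{c_1}(rb^\beta)^L\le b^{c_1}(2r)^Lb^{L\beta}.
\end{equation}

\emph{Step 2: the hulls shrink.}
Let $R\subset Q$ be occupied and of level $i-L$. On $S\cap R$ we have $|p_R-p|\le(1+\log n)\ell_{i-L}^\phi$. By the definition of the hull, twice this bound holds on $H(R)$. Hence
\[
|Z|\le(2+3\log n)\ell_{i-L}^\phi\le b\,\ell_{i-L}^\phi\qquad\text{on }H(R).
\]
The sets $H(R)$ are disjoint and lie in the set $A$ of Lemma~\ref{lem:hull}, and $|A|\le V(Q)$. Apply Lemma~\ref{lem:event}(b) to this $A$, with $\varepsilon=b\,\ell_{i-L}^\phi$. Let $\mathcal R$ be the family of occupied $R$ of level $i-L$ that lie outside the exceptional children for this choice. Then
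\begin{equation}\label{eq:vol}
\sum_{R\in\mathcal R}V(R)\le b^{d+3}\,b^{-(L-1)\phi}\,V(Q)\le b^{c_1}b^{-L\phi}\,V(Q).
\end{equation}

\emph{Step 3: combining the two bounds.}
By H\"older's inequality, \eqref{eq:count} and \eqref{eq:vol},
\[
\sum_{R\in\mathcal R}V(R)^\gamma\le M_L^{1-\gamma}\Bigl(\sum_{R\in\mathcal R}V(R)\Bigr)^{\gamma}
\le b^{c_1}(2r)^L\,b^{L\{\beta(1-\gamma)-\phi\gamma\}}\,V(Q)^\gamma .
\]
The critical exponent enters here. Since $\beta+\phi\ge1$,
\[
\beta(1-\gamma)-\phi\gamma=-(\beta+\phi)\{\gamma-\gamma_c(\phi)\}\le-\eta .
\]
By \eqref{eq:tuning}, the factor multiplying $V(Q)^\gamma$ is at most $b^{c_1-L\eta/2}\le1$. The cubes in $\mathcal R$ therefore contain at most $\Psi_{i-1}V(Q)^\gamma$ sites of $S$ in total. Each of the at most $r$ exceptional children contains at most $\Psi_{i-1}V(Q)^\gamma$ sites of $S$, by Lemma~\ref{lem:hull}. Thus $|S\cap Q|\le(r+1)\Psi_{i-1}V(Q)^\gamma$.
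\end{proof}

\subsection{The error of the estimator}

\begin{theorem}[Estimation from every large set]\label{thm:upper}
Suppose Assumption~\ref{ass:A} holds, $n$ is large and $(\log N)^{-1/4}\le\eta\le1$. With probability at least $1-1/n$,
\[
|\widehat\phi_2(S)-\phi_2|\le\frac{C}{\eta^3}\,\frac{\log\log N}{\log N}
\qquad\text{for all $S\subset\Lambda_n$ with }|S|\ge N^{\gamma_c(\phi_2)+2\eta}.
\]
\end{theorem}

\begin{proof}
Work on $\Omega_n$. The condition on $S$ says that $\gamma_S\ge\gamma_c(\phi)+\eta$. By Proposition~\ref{prop:smooth} and Lemma~\ref{lem:event}(a),
\begin{equation}\label{eq:honest}
b^{-Lm}\le O_i/\ell_i^\phi\le b\qquad\text{for all }i\in\cJ.
\end{equation}
It remains to show that $\cJ$ is large. We have $\Psi_0=1$, and $\Psi_i\le b^d\Psi_{i-1}$ for every $i\ge1$ by Lemma~\ref{lem:hull}. The top cube has at most $b^dN$ sites, so $\Psi_I\ge N^\eta b^{-d}$. Using $N\ge b^{d(I-1)}$ and $2r\le b^{\eta/2}$,
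\[
b^{d\eta(I-1)-d}\le\Psi_I\le b^{\eta I/2}\,b^{d(L+|\cJ|)}.
\]
Hence $|\cJ|\ge\eta I/2-L-2$. Now $I\ge c\eta\log N/\log\log N$ and $L\le C/\eta$. Since $\eta^3\ge(\log N)^{-3/4}$, it follows that $i_+-i_-\ge\eta I/4$ for large $n$. By \eqref{eq:honest},
\[
|\widehat\phi_2(S)-\phi|\le\frac{Lm+1}{i_+-i_-}\le\frac{C}{\eta^2I}\le\frac{C}{\eta^3}\,\frac{\log\log N}{\log N}.\qedhere
\]
\end{proof}

\begin{remark*}[Increasing domain]
The theorem is uniform in $\sigma$. A power-law field on the unit lattice is an FD power-law field with a rescaled $\phi_1$, which is the reduction used by \citet{KS}. The theorem therefore holds for that model under ID asymptotics too.
\end{remark*}

\section{Indistinguishable fields below the threshold}\label{sec:lower}

The lower bounds rest on one observation. Suppose two fields can be coupled so that, with probability at least $c$, they agree at $k$ or more sites. Let $S$ be the agreement set on that event and $\Lambda_n$ otherwise. This defines a selection rule of size $k$ for each field, and the two data sets coincide with probability at least $c$. Consequently,
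\begin{equation}\label{eq:test}
\text{the two error probabilities of any test sum to at least }c.
\end{equation}

\begin{proposition}[Agreement along a level set]\label{prop:level}
Let $X,X'$ be fixed fields satisfying Assumption~\ref{ass:A}, with roughnesses $\phi_2,\phi_2'$. Put $\varphi=\max(\phi_2,\phi_2')$ and suppose $\gamma_c(\varphi)>0$. There is $c>0$, depending on the two laws, such that for large $n$ the fields can be coupled to agree at $cN^{\gamma_c(\varphi)}$ or more sites with probability at least $c$.
\end{proposition}

\begin{proof}
In this proof constants depend on the two laws. Both spectral densities are at least $c(1+\|\omega\|)^{-d-2\varphi}$. For a small constant $h_0$, set
\[
\ell=\begin{cases}1,&\varphi\le1,\\ \lceil n^{(\varphi-1)/(d-1+\varphi)}\rceil,&\varphi>1,\end{cases}
\qquad h=h_0(\ell/n)^\varphi .
\]
In both cases $Nh\ge cN^{\gamma_c(\varphi)}$. Let $\mathcal Q$ be the family of cubes $\ell z+\{0,\dots,\ell-1\}^d\subset\Lambda_n$ with $z\in2\Z^d$. Together they contain at least $cN$ sites.

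Apply Lemma~\ref{lem:bump} with exponent $\varphi$, to $\psi$ at length $\ell$ and to $\psi(y),y_1\psi(y),\dots,y_d\psi(y)$ at length $n$. If $h_0$ is small enough, we may write, for $t\in Q\in\mathcal Q$,
\begin{align*}
X(t/n)&=U(t)+h_0\,\zeta\cdot t/n+h_0\xi_0+h\xi_Q,\\
X'(t/n)&=U'(t)+h_0\xi_0'+h\xi_Q'.
\end{align*}
Within each line the terms are independent, and $\zeta\in\R^d$ and the $\xi$'s are standard normal. We can take $U(t)$ and $U'(t)$ to have bounded variance. For $m_0=0$ this is automatic. For $m_0\ge1$, adjoin fixed unisolvent nodes of the unit cube to the index set and subtract the interpolant in $\cP_{m_0}$.

Take $U,U',\zeta$ independent, and put $Z(t)=U(t)+h_0\zeta\cdot t/n-U'(t)$. Let $\Pi$ be the number of ordered pairs $(s,t)$ in a common cube of $\mathcal Q$ with $|Z(s)-Z(t)|\le h$. If $\ell=1$, then $\Pi\le N$. Otherwise $\varphi>1$, which forces $d\ge2$, and the term in $\zeta$ gives
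\[
\E\Pi\le N\Bigl(1+\sum_{0<\|u\|_\infty<\ell}\frac{Chn}{\|u\|}\Bigr)\le CN(1+hn\ell^{d-1})\le CN .
\]
By Markov's inequality, with probability at least $1/2$ we have both $\Pi\le CN$ and $|Z|\le C$ at half or more of the sites in $\bigcup\mathcal Q$. Work on this event.

Cover $[-C,C]$ by at most $C'/h$ disjoint intervals of length $h$. Call a pair (cube, interval) \emph{used} if $Z$ takes a value in the interval at some site of the cube. By the Cauchy--Schwarz inequality, at least $(cN)^2/\Pi\ge c'N$ pairs are used. So one interval $[y,y+h)$, with $|y|\le C$, is used by at least $cNh$ cubes. In each of these choose a site $t_Q$ with $Z(t_Q)\in[y,y+h)$.

Given $(U,U',\zeta)$, we now couple the remaining pairs of variables, independently from pair to pair. By maximal coupling of two shifted normal laws, we can arrange
\begin{align*}
h_0(\xi_0'-\xi_0)&=y&&\text{with probability at least }c,\\
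h(\xi_Q'-\xi_Q)&=Z(t_Q)-y&&\text{with probability at least }1/2
\end{align*}
for each chosen cube. The second bound holds because the shift is at most one standard deviation. Off the event above, and for all other pairs, use independent coupling. Each family $(\xi)$ and $(\xi')$ is still conditionally independent standard normal, so both fields keep their laws. When both displayed equalities hold, $X(t_Q/n)=X'(t_Q/n)$. With probability at least $c$, this happens for a quarter or more of the chosen cubes.
\end{proof}

\begin{theorem}[Sharp threshold for the roughness]\label{thm:threshold}
Fix $\gamma\in(0,1)$, and consider fields satisfying Assumption~\ref{ass:A} under selection rules of size $N^\gamma$.
\begin{enumerate}
\item[(a)] The estimator \eqref{eq:est} with $\eta=(\log N)^{-1/4}$ is consistent, uniformly over selection rules, for every field with $\gamma_c(\phi_2)<\gamma$.
\item[(b)] For any two fields with $\gamma_c(\phi_2)>\gamma$ and $\gamma_c(\phi_2')>\gamma$, there are selection rules under which no sequence of tests distinguishes them consistently.
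\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:upper}, whose error bound becomes $C(\log N)^{-1/4}\log\log N$. Part (b) follows from Proposition~\ref{prop:level} and \eqref{eq:test}.
\end{proof}

\section{From roughness to scale}\label{sec:scale}

In this section $X$ follows the power-law model \eqref{eq:pl}, and we take $\sigma^2=\phi_1$ in \eqref{eq:norm}.

\subsection{A moment estimator for dense selections}

Let $J=\lceil\log_2n\rceil$, and let $Q_j(t)$ be the dyadic cube of side $2^j$ containing $t$. Fix $g_0$ with $2^{g_0}>m$ and so large that
\begin{equation}\label{eq:stable}
\sup_{\bar Q}|p|\le2\max_T|p|\qquad(p\in\cP)
\end{equation}
whenever $T$ meets each of the $2^{g_0d}$ congruent subcubes of $Q$. This is possible because $\sup\|\nabla p\|\le C\sup|p|$ on the unit cube. Let $g\ge1$ be a tuning constant and put $G=g+g_0$.

For a dyadic cube $Q$ with corner $z$ and side $2^j\ge2^G$, define the $m$th difference
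\[
Y_Q=\sum_{i=0}^m(-1)^i\binom mi X\bigl((z+i2^{j-g_0}e_1)/n\bigr).
\]
By self-similarity its standard deviation is
\[
s_j=\phi_1^{1/2}v(\phi_2)(2^j/n)^{\phi_2}
\]
for a known smooth positive function $v$. Call $Q$ \emph{filled} if all its dyadic subcubes of side $2^{j-G}$ are occupied. If $Q$ is not filled, set $\widehat Y_Q=0$. If it is filled, compute $\widehat Y_Q$ like $Y_Q$ from imputed values. To impute the value at a point, take the dyadic cube of side $2^{j-g}$ containing it, and evaluate a best uniform fit from $\cP$ to the data in that cube.

Let $\mu(s)=\E\min(1,e^s|\xi|)$ for standard normal $\xi$. This function is strictly increasing. Put $B_1=\Z\cap[G,J/4]$ and $B_2=\Z\cap[3J/4,J]$. For an affine function $\alpha$ on $[0,J]$, define
\[
\Phi_\nu(\alpha)=\avg_{t\in S}\ \avg_{j\in B_\nu}\ \min\bigl(1,e^{-\alpha(j)}|\widehat Y_{Q_j(t)}|\bigr)-\mu(0),\qquad\nu=1,2.
\]
Let $\widehat\alpha$ minimize $\max_\nu|\Phi_\nu|$ to within $1/J$. Let $\widetilde\phi_2$ be its slope divided by $\log2$ and projected onto $[\phi_-,\phi_+]$, and put
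\[
\widetilde\phi_1=\exp\{2\widehat\alpha(\log_2n)\}\big/v(\widetilde\phi_2)^2 .
\]

\begin{lemma}[Contrasts at different scales]\label{lem:scales}
For $0\le j\le J$, let $a_j$ be a contrast of order $m$ with total variation at most $C$, supported in a closed cube of side $2^j$. Then $\cV(\sum_jc_j2^{-j\phi}a_j)\le C'\sum_jc_j^2$ for all real $c_j$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:dense}
For each $\delta\in(0,1]$ there are $g$ and $\eta>0$ with the following property. With probability tending to one, uniformly over $\phi_1>0$ and $\phi_2\in[\phi_-,\phi_+]$, every $S$ with $|S|\ge N^{1-\eta}$ satisfies
\[
|\log(\widetilde\phi_1/\phi_1)|\le5\delta,\qquad|\widetilde\phi_2-\phi_2|\le4\delta/\log n .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: most ancestors of a selected site are filled.}
Let $T$ be uniform on $S$, and let $\mathcal E_j$ be the Shannon entropy of $Q_j(T)$. An unfilled cube has at most $2^{Gd}-1$ occupied subcubes of side $2^{j-G}$, so
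\[
\mathcal E_{j-G}-\mathcal E_j\le Gd\log2-2^{-Gd}\Pr\{Q_j(T)\text{ is not filled}\}.
\]
Also $\log|S|-jd\log2\le\mathcal E_j\le(J-j)d\log2$. Summed over $G\le j\le J$, the left side above telescopes to at least $G\log|S|-2G^2d$. Hence
\begin{equation}\label{eq:filled}
\sum_{j=G}^J\Pr\{Q_j(T)\text{ is not filled}\}\le C_g(\eta J+1),
\end{equation}
where $C_g$ may depend on $g$.

\emph{Step 2: almost all sites are typical.}
Let $R_j(t)$ be $2^{-j\phi}$ times the largest value of $\rho$ over the cubes used for imputation in $Q_j(t)$. Lemma~\ref{lem:approx} gives $\E R_j(t)\le C2^{-g\phi_-}$. Suppose $Q_j(t)$ is filled and $Q'$ is one of those cubes. In lattice units the fitted polynomial is within $2\rho(Q')$ of $p_{Q'}$ on $S\cap Q'$. By \eqref{eq:stable} it is within $5\rho(Q')$ of $x$ on $Q'$. Thus
\begin{equation}\label{eq:impute}
|\widehat Y_{Q_j(t)}-Y_{Q_j(t)}|\le Cs_jR_j(t).
\end{equation}

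For fixed $t$, consider the eight random variables
\[
\avg_{j\in B_\nu}R_j(t),\qquad\avg_{j\in B_\nu}\min\bigl(1,e^s|Y_{Q_j(t)}|/s_j\bigr),\qquad\nu\in\{1,2\},\ s\in\{0,\pm\delta\}.
\]
Each of $R_j(t)$ and $|Y_{Q_j(t)}|/s_j$ is a maximum of finitely many terms $2^{-j\phi}|a_j(x)|$, with $a_j$ as in Lemma~\ref{lem:scales}. Write all these contrasts as linear functions of one standard normal vector. For any choice of the $a_j$, the lemma says that the map from this vector to $(2^{-j\phi}a_j(x))_j$ has operator norm at most $C$. For large $n$ the eight variables are therefore $CJ^{-1/2}$-Lipschitz functions of the vector.

Call $t$ \emph{typical} if all eight are within $\varepsilon$ of their means. By Theorem~\ref{thm:G}, a site is atypical with probability at most $CN^{-c\varepsilon^2}$. If $3\eta\le c\varepsilon^2$, Markov's inequality shows that, with probability tending to one, at most $N^{1-2\eta}$ sites are atypical. They then form at most a fraction $N^{-\eta}$ of any $S$ with $|S|\ge N^{1-\eta}$.

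\emph{Step 3: identification.}
Let $\alpha_0(j)=\log s_j$, which is affine. On the event of Step~2, \eqref{eq:filled} and \eqref{eq:impute} give
\[
\bigl|\Phi_\nu(\alpha_0-s)-\{\mu(s)-\mu(0)\}\bigr|\le C\varepsilon+C2^{-g\phi_-}+C_g\eta+o(1)
\]
for $\nu=1,2$ and $s\in\{0,\pm\delta\}$. Let $\Delta=\min_\pm|\mu(\pm\delta)-\mu(0)|$. Choose $\varepsilon$ and $g$, and then $\eta$, so that the right side is below $\Delta/4$ for large $n$. Then $\max_\nu|\Phi_\nu(\widehat\alpha)|<\Delta/2$.

Suppose that $|\widehat\alpha-\alpha_0|$ reaches $2\delta$ on $[0,J]$. Its maximum is attained at an endpoint. On the adjacent block $B_\nu$, the difference then has constant sign and modulus at least $\delta$. Monotonicity of $\Phi_\nu$ gives $|\Phi_\nu(\widehat\alpha)|\ge3\Delta/4$, a contradiction. Hence $|\widehat\alpha-\alpha_0|<2\delta$ on $[0,J]$. The bound on $\widetilde\phi_2$ follows, and so does the bound on $\widetilde\phi_1$, because $v$ is smooth and positive.
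\end{proof}

\subsection{A multiscale coupling}

Fix $(\phi_1,\phi_2)$, on which constants may now depend. Let $X'$ be a power-law field with
\begin{equation}\label{eq:close}
\phi_2'\ge\phi_2,\qquad|\log(\phi_1'/\phi_1)|+(\phi_2'-\phi_2)\log n\le\delta .
\end{equation}
Put $x'(t)=n^{\phi_2}\phi_1^{-1/2}X'(t/n)$, so that both fields are rescaled by the same factor. Define $J_*$ by $2\sqrt d\,n\le2^{J_*}<4\sqrt d\,n$.

\begin{lemma}[Local splitting]\label{lem:split}
For small $\delta$ and large $n$, the grid values can be represented, modulo $\cP_{m_0}$, as
\[
x=U+\sum_{j=0}^{J_*}\sum_{z\in\Z^d}W_{j,z},\qquad x'=U+\sum_{j=0}^{J_*}\sum_{z\in\Z^d}W'_{j,z}.
\]
The terms in each representation are independent. Both $W_{j,z}$ and $W'_{j,z}$ vanish outside $2^j(z+(-3,3)^d)$, and their laws are within $C\delta$ in total variation.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:perc}
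For every $\gamma<1$ there are $\delta,c>0$ such that, for large $n$, two power-law fields satisfying \eqref{eq:close} can be coupled to agree at $N^\gamma$ or more sites with probability at least $c$.
\end{proposition}

\begin{proof}
Use the same $U$ for both fields, and couple the pairs $(W_{j,z},W'_{j,z})$ maximally and independently. After independent thinning, we obtain independent events of probability exactly $1-q$, where $q=C\delta$, on each of which the corresponding pair is equal. Say that a site $t$ \emph{survives} if these events occur for all $(j,z)$ with $t\in2^j(z+(-3,3)^d)$. The two fields agree at every surviving site.

At each level at most $6^d$ indices cover a given site. With $\tau=-6^d\log_2(1-q)\le C\delta$, the survival probability $\pi_t$ is at least $cn^{-\tau}$. Two sites $s,t$ share an index at level $j$ only if $\|s-t\|_\infty<6\cdot2^j$. The sum $\Sigma=\sum_{t\in\Lambda_n}\mathbf 1\{t\text{ survives}\}/\pi_t$ therefore has mean $N$ and, if $\tau\le1/2$,
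\[
\E\Sigma^2\le C\sum_{s,t\in\Lambda_n}\Bigl(\frac{n}{1+\|s-t\|}\Bigr)^{\tau}\le CN^2 .
\]
By the Paley--Zygmund inequality, $\Sigma\ge N/2$ with probability at least $c$. In that case at least $cNn^{-\tau}$ sites survive. For small $\delta$ and large $n$ this exceeds $N^\gamma$.
\end{proof}

\begin{theorem}[Sharp threshold for the scale]\label{thm:scale}
Consider the power-law model with $\phi_1>0$ and $\phi_2\in[\phi_-,\phi_+]$, under selection rules of size $k_N\le N$.
\begin{enumerate}
\item[(a)] If $\log k_N/\log N\to1$, then $\log\phi_1$ can be estimated with error $o_p(1)$ and $\phi_2$ with error $o_p(1/\log N)$, uniformly over parameters and selection rules.
\item[(b)] Otherwise no estimator of $\phi_1$ is consistent for all parameters and selection rules, even if $\phi_2$ is known. Nor does any estimator of $\phi_2$ have error $o_p(1/\log N)$ uniformly, even if $\phi_1$ is known.
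\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Proposition~\ref{prop:dense} with $\delta$ tending to zero sufficiently slowly. For (b), there is $\gamma<1$ such that $k_N\le N^\gamma$ along a subsequence. Apply Proposition~\ref{prop:perc} and \eqref{eq:test} twice. First take $(\phi_1',\phi_2')=(e^\delta\phi_1,\phi_2)$. Then take $(\phi_1',\phi_2')=(\phi_1,\phi_2+\delta/\log n)$ with $\phi_2<\phi_+$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The exponent $\gamma_c$ comes from two costs. To conceal the roughness over a range of scales with ratio $B$, a selector must stay near a level set, which multiplies the number of occupied cubes by at most about $B^{\beta}$. Unless it confines itself to a few clusters, it must also reduce the number of available sites, measured by the hulls, by a factor of about $B^{\phi_2}$. The two meet when $B^\beta=NB^{-\phi_2}$, that is, at $N^{\gamma_c}$ sites. Disguising a small change in $\phi_1$ costs only a small fraction of the sites at each scale, which is why the scale is so much more fragile.

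Several questions are left open. The thresholds are sharp in the exponent, but we do not resolve the window $N^{\gamma_c+o(1)}$. A factor $\log\log N$ separates the upper and lower bounds on the rate for the roughness. The results for the scale are proved only for the power-law model, and measurement error is not treated. Finally, the tuning constants in \eqref{eq:tuning} were chosen for the proof and are far too large for realistic grids, so we make no claim about finite-sample performance.

\appendix

\section{Statements of external theorems}\label{app:external}

\begin{theorem}[\citealp{BG}]\label{thm:BG}
If $E\subset[0,1]^d$ has positive volume and $q$ is a polynomial of degree at most $k$, then $\sup_{[0,1]^d}|q|\le(4d/\operatorname{vol}E)^k\sup_E|q|$.
\end{theorem}

\begin{theorem}[\citealp{Wongkew}]\label{thm:W}
Let $q$ be a nonzero polynomial of degree at most $k$, and let $0<s\le1$. The set of points within distance $s$ of $\{q=0\}\cap[0,1]^d$ has volume at most $C(d,k)\,s$.
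\end{theorem}

\begin{theorem}[Gaussian concentration and Dudley's bound; see \citealp{BLM}]\label{thm:G}
If $F$ is a $K$-Lipschitz function of a standard normal vector, then $\Pr(F-\E F>s)\le e^{-s^2/(2K^2)}$. If $Z$ is a centered Gaussian process on a finite subset of $[0,1]^d$, with $\Var Z(t)\le1$ and $\Var\{Z(s)-Z(t)\}\le\|s-t\|^{2\tau}$ for some $\tau>0$, then $\E\max|Z|\le C(d,\tau)$.
\end{theorem}

\section{Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The upper spectral bound is homogeneous, so we may rescale $\bar Q$ to the unit cube and divide by $\ell^\phi$. The residual at $t$ is $a_t(x)$ for a contrast $a_t$ of order $m$, with $|\hat a_t(\omega)|\le C\min(1,\|\omega\|)^m$. Put $\tau=\min(1,\phi_-)/2$. Then
\[
|\hat a_s(\omega)-\hat a_t(\omega)|\le
\begin{cases}C\|s-t\|\,\|\omega\|^m,&\|\omega\|\le1,\\ C(\|s-t\|\,\|\omega\|)^\tau,&\|\omega\|>1.\end{cases}
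\]
Integrating against $\kappa\|\omega\|^{-d-2\phi}$ shows that the residuals have bounded variance, and increments of variance at most $C\|s-t\|^{2\tau}$. Both claims follow from Theorem~\ref{thm:G}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
The function $F(y)=a(\psi(\cdot/\ell-y))$ has Fourier transform of modulus $|\hat\psi(u)|\,|\hat a(u/\ell)|$. The Sobolev inequality on unit cubes gives $\sum_zF(z)^2\le C\int(1+\|u\|)^{2d}|\hat F(u)|^2\dd u$. Also $|\hat\psi(u)|\le C\|\psi\|_{C^P}(1+\|u\|)^{-P}$. Substituting $u=\ell\omega$,
\[
\ell^{2\phi}\sum_zF(z)^2\le C\|\psi\|_{C^P}^2\int|\hat a(\omega)|^2\frac{\ell^{d+2\phi}}{(1+\ell\|\omega\|)^{d+2\phi+1}}\dd\omega .
\]
The sum of the last fraction over $\ell\in\mathcal L$ is at most $C\min(n,\|\omega\|^{-1})^{d+2\phi}$. This is bounded by a constant times the spectral density of $x$, which proves the inequality.

For the second claim, $\cV(a)-\sum_ka(g_k)^2$ is a positive semidefinite form on the contrasts supported in the finite set. It is therefore the variance of $a(U)$ for some centered Gaussian vector $U$.
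\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Taylor's theorem gives $|\hat a_j(\omega)|\le C\min(1,2^j\|\omega\|)^m$. Put
\[
w_j(\omega)=(2^j\|\omega\|)^{-\phi}\min(1,2^j\|\omega\|)^m .
\]
Because $0<\phi_-\le\phi\le\phi_+<m$, we have $\sum_jw_j\le C$ and $\int w_j\|\omega\|^{-d}\dd\omega\le C$. By the Cauchy--Schwarz inequality, the variance is at most
\[
C\int\Bigl(\sum_j|c_j|w_j\Bigr)^2\|\omega\|^{-d}\dd\omega\le C\int\sum_jc_j^2w_j\,\|\omega\|^{-d}\dd\omega\le C\sum_jc_j^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
For large $n$ both fields have order $m_0=\lfloor\phi\rfloor+1$. Write $\cV'(a)=\Var a(x')$.

\emph{Splitting by scale.}
Let $\varrho$ be a nonzero smooth radial function, supported in the open unit ball, with nonnegative Fourier transform. By Tonelli's theorem and homogeneity,
\[
\cV(a)=\int_0^\infty A(s)\sum_{t,t'}a_ta_{t'}\,\varrho\Bigl(\frac{t-t'}s\Bigr)\frac{\mathrm ds}s,\qquad A(s)=w(\phi)s^{2\phi},
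\]
for a smooth positive function $w$. The same formula holds for $\cV'$, with
\[
A'(s)=(\phi_1'/\phi_1)\,w(\phi_2')\,n^{2\phi}(s/n)^{2\phi_2'}.
\]
By \eqref{eq:close}, for large $n$,
\[
|A'(s)-A(s)|\le C\delta\times
\begin{cases}(1+|\log s|)\,s^{2\phi},&s<1,\\ s^{2\phi},&1\le s\le n,\\ n^{2\phi}(s/n)^{\phi+m_0},&s>n.\end{cases}
\]
Let $\varrho_0$ be the Taylor polynomial of $\varrho$ at $0$ of degree $2m_0-1$. Let $\chi_0$ be smooth, even, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. Define
\begin{align*}
K_0(u)&=\varrho(u)\int_0^1(A'-A)\frac{\mathrm ds}s,\\
K_j(u)&=\int_{2^{j-1}}^{2^j}(A'-A)\,\varrho(u/s)\frac{\mathrm ds}s\qquad(1\le j<J_*),\\
K_{J_*}(u)&=\chi_0(2^{-J_*}u)\int_{2^{J_*-1}}^\infty(A'-A)\,(\varrho-\varrho_0)(u/s)\frac{\mathrm ds}s .
\end{align*}
For lattice lags $u$ and $s\le1$ we have $\varrho(u/s)=\varrho(u)$. A polynomial in $t-t'$ of degree less than $2m_0$ contributes nothing to the quadratic form of a contrast. The cutoff equals $1$ at all lags in $\Lambda_n$. Hence, for contrasts on $\Lambda_n$,
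\begin{equation}\label{eq:diff}
\cV'(a)-\cV(a)=\sum_{j=0}^{J_*}\sum_{t,t'}a_ta_{t'}K_j(t-t').
\end{equation}
Each function $2^{-2j\phi}K_j(2^j\,\cdot)$ is even and supported in the unit ball, and its derivatives of any fixed order are $O(\delta)$. For $j=J_*$ this holds because $\phi<m_0$ and, on the unit ball, each derivative of $(\varrho-\varrho_0)(\cdot/s)$ is $O(s^{-2m_0})$ for $s\ge1/2$.

\emph{Splitting by location.}
Take a smooth $\vartheta$ supported in $[-1,1]^d$ with $\sum_z\vartheta(\cdot-z)=1$, and put
\[
\Gamma_j(y,y')=\tfrac12\{\vartheta(y)+\vartheta(y')\}\,2^{-2j\phi}K_j\bigl(2^j(y-y')\bigr).
\]
This kernel is symmetric and supported in $[-2,2]^{2d}$, and
\[
K_j(t-t')=2^{2j\phi}\sum_z\Gamma_j(2^{-j}t-z,\,2^{-j}t'-z).
\]
Let $\chi$ be smooth, equal to $1$ on $[-2,2]^d$, and supported in $(-3,3)^d$. Let $(\epsilon_k)_{k\in\Z^d}$ be the real trigonometric basis of period $2\pi$, and set $\psi_k=c_0(1+\|k\|)^{-P-d}\chi\epsilon_k$. Then $\sum_k\|\psi_k\|_{C^P}^2\le Cc_0^2$. For a small constant $c_0$, Lemma~\ref{lem:bump} therefore gives the stated representation of $x$, with
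\[
W_{j,z}(t)=2^{j\phi}\sum_k\xi_{j,z,k}\,\psi_k(2^{-j}t-z).
\]
The Fourier coefficients of $\Gamma_j$ are $O(\delta)$ and decay faster than any power. So
\[
\Gamma_j(y,y')=\sum_{k,k'}E^{(j)}_{kk'}\psi_k(y)\psi_{k'}(y'),
\]
where $E^{(j)}$ is symmetric with Hilbert--Schmidt norm at most $C\delta\le1/2$. Define $W'_{j,z}$ like $W_{j,z}$, but with coefficients of covariance $\mathrm{Id}+E^{(j)}$. By \eqref{eq:diff}, $U+\sum W'_{j,z}$ has contrast variance $\cV'$.

If $e_1,e_2,\dots$ are the eigenvalues of $E^{(j)}$, the Kullback--Leibler divergence between the two coefficient laws is $\frac12\sum_i\{e_i-\log(1+e_i)\}\le C\delta^2$. Pinsker's inequality gives the total variation bound.
\end{proof}

\end{document}
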